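# Lower bounds and non-monotone step-sizes for stochastic gradient Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With step-sizes $\delta_m\asymp m^{-1/3}$, stochastic gradient Langevin dynamics (SGLD) estimates posterior expectations with an error of order $m^{-1/3}$ after $m$ steps. We ask whether a better estimator can be extracted from the same run.

We prove that it essentially cannot when the step-sizes decrease. In dimension $d\ge16$, no function of the iterates, the gradients and the injected noise converges faster than $m^{-1/3-8/(3d)}$ for all targets satisfying the stability assumption of Teh, Thiery and Vollmer. The bound holds for the posterior mean, with exact gradients and adaptively chosen step-sizes. For log-densities with $\beta$ derivatives, the exponent in the bound is $\beta/(2\beta+1)+O(1/d)$.

The obstruction is monotonicity itself. We construct a vanishing but non-monotone step-size sequence for which a reweighting of the unmodified algorithm converges at rate $m^{-1/2+o(1)}$ in every dimension, for dissipative targets whose gradient is merely continuous.

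## 1 Introduction

Bayesian computation on large data sets often relies on Markov chains that use noisy gradients and have no accept-reject step. The prototype is the SGLD algorithm of Welling and Teh (2011). Building on Lamberton and Pagès (2002), its asymptotic theory was developed by Teh, Thiery and Vollmer (2016), henceforth TTV. They show that, for decreasing step-sizes, a weighted average along the trajectory is consistent. Under additional smoothness, its error is of order $m^{-1/3}$ for the best polynomial schedule. They attribute the loss relative to the Monte Carlo rate to the step-sizes rather than to the gradient noise.

A fixed, well-tuned step-size gives the same rate (Vollmer et al., 2016), and two kinds of remedy have been explored. The first changes the simulation. Examples are higher-order schemes (Chen et al., 2015; Ye et al., 2026), extrapolation between coupled chains (Durmus et al., 2016; Pagès and Panloup, 2018), multilevel methods (Giles et al., 2020; Chada et al., 2023) and piecewise deterministic processes (Bierkens et al., 2019). The second keeps the trajectory and post-processes it, using the stored gradients to build control variates or importance weights (Oates et al., 2017; Liu and Lee, 2017; Baker et al., 2019).

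The limits of the second approach appear to be unknown. Existing lower bounds for stochastic gradient sampling either concern particular estimators (Nagapetyan et al., 2017) or count the oracle queries needed to produce one sample (Chatterji et al., 2022; Chen et al., 2026; Ou and Wang, 2026). They do not say how much information a Langevin trajectory contains.

In this paper we bound the accuracy of every estimator computed from a run with decreasing step-sizes (Theorem 3). An accurate estimator needs some very short steps, to resolve the fine structure of the target. It also needs a long total integration time, to cover the state space. A decreasing sequence cannot supply both at every horizon. A sequence that keeps interleaving short and long steps can, and it restores the Monte Carlo exponent (Theorem 5). The best exponent valid in all dimensions is therefore exactly $1/3$ with monotonicity and exactly $1/2$ without it (Corollary 7). Non-monotone schedules are also known to accelerate gradient descent (Altschuler and Parrilo, 2025), for different reasons.

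All rates refer to the error, not to its square. The letters $c,C$ denote positive constants that may change from line to line and never depend on the iteration or the position. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The heat semigroup is $Q_t\psi(x)=\mathbf E\,\psi(x+\sqrt t\,\eta)$ with $\eta\sim \mathrm N(0,I_d)$, and $V(x)=1+|x|^2$.

## 2 Stochastic Gradient Langevin Dynamics and Post-Processing

Let $\pi$ be a positive, continuously differentiable density on $\mathbb R^d$. Put $b=\frac12\nabla\log\pi$, and let $\hat b(x,\mathcal U)$ be an unbiased estimate of $b(x)$. From a deterministic $\theta_0$, the algorithm iterates
$$
\theta_k=\theta_{k-1}+\delta_k\hat b_k+\delta_k^{1/2}\eta_k,\qquad \hat b_k=\hat b(\theta_{k-1},\mathcal U_k),\tag{1}
$$
where $(\mathcal U_k)$ and $(\eta_k)$ are independent i.i.d. sequences and $\eta_k\sim\mathrm N(0,I_d)$. With $T_m=\delta_1+\dots+\delta_m$, the estimator of $\pi(\varphi)$ studied by TTV is
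$$
\pi_m(\varphi)=T_m^{-1}\sum_{k=1}^m\delta_k\,\varphi(\theta_{k-1}).
$$

We allow much more general estimators. A *problem* is a triple $(\pi,\hat b,\varphi)$. The *record* $\mathcal R_m$ consists of an independent random seed, the pair $(\theta_0,\varphi(\theta_0))$, and $(\hat b_k,\eta_k,\theta_k,\varphi(\theta_k))$ for $k\le m$. A *procedure* specifies each $\delta_k\in(0,1]$ as a measurable function of $\mathcal R_{k-1}$, and an estimate $\hat\mu_m$ as a measurable function of $\mathcal R_m$. It is *decreasing* if $\delta_1\ge\delta_2\ge\cdots$ always holds.

A procedure *attains the exponent $r$* on a class of problems if, for each problem in the class,
$$
m^{r}\,\{\hat\mu_m-\pi(\varphi)\}\to0\quad\text{in probability.}
$$
No uniformity over the class is required. A lower bound must therefore produce one fixed problem on which the procedure is slow.

## 3 Assumptions and Stability Analysis

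### 3.1 Basic Assumptions

**Assumption 1.** *The test function $\varphi$ is measurable with polynomial growth. There is a constant $L$ such that, for all $x$ and $\mathcal U$,*
$$
|\hat b(x,\mathcal U)|\le L(1+|x|),\qquad x\cdot\hat b(x,\mathcal U)\le L-|x|^2/L .
$$

This implies the stability assumption of TTV (their Assumption 4), with Lyapunov function $V$ and any moment exponent. It holds in their Gaussian and logistic regression examples.

The lower bound uses only local perturbations of a Gaussian, with exact gradients. Let $D=[1,2]^d$ and consider
$$
\pi(x)\propto e^{-|x|^2/2+f(x)},\qquad \hat b=b,\qquad\varphi(x)=x_1+g(x),
$$
where $f$ and $g$ vanish outside $D$. For $f\in C^\beta$, write $\|f\|_{C^\beta}=\max_{0\le n\le\beta}\sup|\nabla^nf|$. We use two kinds of class, each carrying a pair of integers $(\beta,q)$.

- **Posterior mean.** For $\beta\ge1$, the class $\mathcal M_\beta$ is given by $\|f\|_{C^\beta}\le1/2$ and $g=0$. We set $q=\beta$.
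- **Log-concave target, continuous test function.** The class $\mathcal L$ is given by $\|f\|_{C^2}\le 1/2$ and $g$ continuous with $|g|\le1/16$. We set $(\beta,q)=(2,1)$.

All these problems satisfy Assumption 1. When $\beta\ge2$, the Hessian of $-\log\pi$ lies between $\frac12I_d$ and $\frac32I_d$.

### 3.2 Stability

Let $P_\delta$ be the Markov kernel of one step of size $\delta$. Put $\Phi_\lambda(x)=e^{\lambda|x|^2}$, and $\|\nu\|_\lambda=|\nu|(\Phi_\lambda)$ for a signed measure $\nu$.

**Lemma 2 (Stability).** *Under Assumption 1 there are $\lambda_0,\delta_*\in(0,1/2]$ with the following properties.*

1. *For $0<\lambda\le\lambda_0$ and $\delta\le\delta_*$ we have $P_\delta\Phi_\lambda\le\Phi_\lambda\exp\{\lambda\delta(C-cV)\}$, with $c,C$ independent of $\lambda$ and $\delta$.*
2. *For $0<\lambda\le\lambda_0$, deterministic $\delta_1,\dots,\delta_n\le\delta_*$, and $\nu$ of total mass zero,*
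$$\|\nu P_{\delta_1}\cdots P_{\delta_n}\|_\lambda\le C_\lambda e^{-c_\lambda T_n}\|\nu\|_\lambda .$$
3. *Suppose that the step-sizes are independent of $(\mathcal U_k,\eta_k)_{k\ge1}$ and bounded by a deterministic sequence tending to zero. Then $\sup_k\mathbf E\,\Phi_\lambda(\theta_k)$ and $\pi(\Phi_\lambda)$ are finite for all small $\lambda$.*

The proof is in Appendix A. The lemma is needed only for the upper bounds.

### 3.3 Scope of the analysis

As in TTV, there is a single infinite run, and the step-sizes do not depend on a horizon announced in advance. Restarted and coupled chains fall outside the lower bound.

The problems in $\mathcal M_1$ and $\mathcal L$ satisfy the hypotheses of the consistency theorem of TTV. They need not satisfy the smoothness hypothesis of their central limit theorem. Smoother targets are covered by the weaker bound for $\mathcal M_\beta$, whose sharpness for $\beta\ge2$ we do not prove.

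The estimator of Section 5 is designed to establish an exponent. We make no claim about its performance at practical run lengths.

## 4 Lower Bound for Decreasing Step-Sizes

We perturb the Gaussian with random bumps at two families of scales. The coarse bumps follow the argument of Bakhvalov (1959) for numerical integration. The fine bumps hide a bit that can be learnt only by visiting some cell twice, as in the lower bounds of Birgé and Massart (1995) and Robins et al. (2009) for nonlinear functionals.

Since our observations are noiseless, one visit must reveal nothing at all. We achieve this by placing a small bump on the flat top of a larger one. The mass of the cell depends on whether their signs agree, while a gradient evaluation sees only one of them.

**Theorem 3 (Lower bound).** *Consider one of the classes $\mathcal M_\beta$ or $\mathcal L$ in dimension $d\ge4q(\beta+3)$, and let*
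$$
r=\frac{q}{2q+1}\Big(1+\frac{2\beta+6}{d}\Big).
$$
*For every decreasing procedure there is a problem in the class such that*
$$
\limsup_{m\to\infty}\ \mathbf P\big(|\hat\mu_m-\pi(\varphi)|>m^{-r}\big)>0 .
$$
*In particular, $r=\frac13+\frac8{3d}$ for $\mathcal M_1$ when $d\ge16$, and $r=\frac13+\frac{10}{3d}$ for $\mathcal L$ when $d\ge20$.*

**Proof.** The condition on $d$ gives $r\le1/2$ and $0<r/q-4/d<1$. Moreover,
$$
\Big(\frac rq-\frac4d\Big)+\frac{2r(d-2)}{d+2\beta}\;>\;\frac rq-\frac4d+2r-\frac{2\beta+2}{d}\;=\;1 .
$$
We can therefore fix $\alpha\in(0,1)$, $\tau>1-\alpha$, and $s_1,s_2$ with
$$
\frac\alpha2+\frac2d<s_1<\frac r{2q},\qquad \frac{\tau}{d-2}<s_2<\frac{r}{\beta+d/2}.\tag{2}
$$

**A random problem.** Choose smooth functions $\chi,\zeta:\mathbb R^d\to[0,1]$ as follows. The function $\chi$ is supported in $[1/4,3/4]^d$ and equals one on an open ball, called the *core*. The function $\zeta\not\equiv0$ is supported in the core. For a cubic cell $I$, let $\chi_I,\zeta_I$ be their copies under the translation and dilation taking $[0,1]^d$ to $I$.

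For each $j\ge1$, partition $D$ into *fine* cells of side $\varepsilon_j=1/\lceil2^{js_1}\rceil$. Partition it also into *coarse* cells of side $\ell_j=1/\lceil 2^{js_2}\rceil$. With independent uniform signs $\sigma_{j,I},\sigma'_{j,I},\omega_j$, set
$$
X_j=\sum_{I\text{ fine}}\sigma_{j,I}\chi_I,\qquad Y_j=\sum_{I\text{ fine}}\sigma_{j,I}\zeta_I,\qquad H_j=\sum_{I\text{ coarse}}\sigma'_{j,I}\chi_I .
$$
Let $\gamma_j=\gamma/j^2$ and define
$$
\begin{aligned}
f&=\sum_j\gamma_j\big\{\ell_j^\beta H_j+\varepsilon_j^\beta(X_j+\omega_jY_j)\big\},&g&=0&&\text{for }\mathcal M_\beta,\\
f&=\sum_j\gamma_j\big\{\ell_j^2H_j+\varepsilon_j^2X_j\big\},&g&=\sum_j\gamma_j\omega_jY_j&&\text{for }\mathcal L .
\end{aligned}
$$
Each layer of $f$ has $C^\beta$ norm $O(\gamma_j)$, and each layer of $g$ is bounded by $\gamma_j$. For small enough $\gamma>0$ the problem thus belongs to the class, even if some layers are deleted. With $\Gamma=\mathrm N(0,I_d)$, we have
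$$
\pi(\varphi)=N/Z,\qquad N=\Gamma(\varphi e^f),\qquad Z=\Gamma(e^f)\in[e^{-1/2},e^{1/2}].
$$

Suppose that the theorem fails for some procedure. From now on $\mathbf P$ is the joint law of the signs and the run. By dominated convergence,
$$
\mathbf P\big(|\hat\mu_m-\pi(\varphi)|>m^{-r}\big)\to0.\tag{3}
$$
In the next two steps $m=2^j\to\infty$, and we drop the index $j$ from $\varepsilon,\ell,\sigma,\sigma',\omega$. Constants do not depend on the signs.

**Short steps are necessary.** We prove that
$$
\mathbf P(E)\to0,\qquad\text{where }E=\big\{\min_{k\le m}\delta_k\ge m^{-\alpha}\big\}.\tag{4}
$$
We first show that $\hat\mu_m$ reveals $\omega$. Let $\mathcal G$ be generated by all signs other than $\omega$ and the fine signs $(\sigma_I)$ of level $j$. Let $N_\pm,Z_\pm$ be the conditional means of $N,Z$ given $\mathcal G$ and $\omega=\pm1$, and put $\mu_\pm=N_\pm/Z_\pm$. Under this conditioning, the $\varepsilon^{-d}$ fine cells contribute independent terms of size $O(\varepsilon^d)$ to $N$ and $Z$. Hence
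$$
\mathbf E\,|\pi(\varphi)-\mu_\omega|\lesssim\varepsilon^{d/2}.\tag{5}
$$

Write $a=\gamma_j\varepsilon^\beta$ and $\bar\zeta=\sum_I\zeta_I$. Let $f_0$ be $f$ without its $j$th fine layer. For $\mathcal M_\beta$, the conditional mean of $e^f$ on a cell $I$ is $e^{f_0}\cosh(a\chi_I\pm a\zeta_I)$. Since $\chi_I=1$ on the support of $\zeta_I$,
$$
Z_+(\mu_+-\mu_-)=2\sinh(a)\;\Gamma\big((x_1-\mu_-)\,e^{f_0}\sinh(a\bar\zeta)\big).
$$
Here $x_1\ge1$ on $D$, while $\Gamma(x_1)=0$ gives $|\mu_-|\le2e^{1/2}(e^{1/2}-1)\Gamma(D)<1/2$. For $\mathcal L$, we have instead $Z_+=Z_-$ and
$$
N_+-N_-=2\gamma_j\sinh(a)\,\Gamma(e^{f_0}\bar\zeta).
$$
As $\Gamma(\bar\zeta)\ge c$, both cases give
$$\mu_+-\mu_-\ge c\,\gamma_j^2\varepsilon^{2q}.$$
This gap is of larger order than $m^{-r}$ by (2). It is also of larger order than $\varepsilon^{d/2}$, because $d>4q$. Let $\hat\omega$ be the sign for which $\mu_{\hat\omega}$ is closer to $\hat\mu_m$. By (3) and (5), $\mathbf P(\hat\omega\ne\omega)\to0$.

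We next show that the record hides $\omega$ on most of $E$. Let $E'$ be the event that two of $\theta_0,\dots,\theta_m$ lie in the same fine cell. If $\delta_k\ge m^{-\alpha}$, the density of $\theta_k$ given the problem and the past is at most $m^{\alpha d/2}$. The cells already visited have total volume at most $m\varepsilon^d$. By (2),
$$
\mathbf P(E\cap E')\le m^{2+\alpha d/2}\varepsilon^d\to0 .
$$

At a point of a fine cell $I$ outside its core, the values of $b$ and $\varphi$ depend on the $j$th fine layer only through $\sigma_I$. Inside the core $\nabla\chi_I=0$, so they depend on it only through $\omega\sigma_I$. Thus each iterate in $D$ reads a single sign.

Condition on $\mathcal G$, the seed and $(\eta_k)$. The run is then a deterministic function of the successive signs read. A sequence of $n$ readings from distinct cells has probability $2^{-n}$ under either value of $\omega$. The law of the record, restricted to the complement of $E'$, therefore does not depend on $\omega$. It follows that
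$$
\mathbf P(E\setminus E')=2\,\mathbf P\big(\{\hat\omega\neq\omega\}\cap (E\setminus E')\big)\to0,
$$
which proves (4).

**A long integration time is necessary.** We prove that
$$
\mathbf P(T_m\le m^\tau)\to0.\tag{6}
$$
Call a coarse cell $I$ *visited* if the support of $\chi_I$ contains one of $\theta_0,\dots,\theta_m$. Let $F$ be the event that at most $\ell^{-d}/4$ cells are visited.

We first show that a short integration time forces $F$. Let $k_1<k_2<\cdots$ be the times at which the chain enters a new support. Let $k_i'$ be the first time after $k_i$ at which $|\theta_k-\theta_{k_i}|\ge\ell/2$. Distinct supports are at least $\ell/2$ apart, so $k_i'\le k_{i+1}$.

For $k_i\le k<k_i'$ the chain is within distance one of $D$, where $b$ is bounded. The conditional mean increment of $|\theta_k-\theta_{k_i}|^2$ is then at most $C\delta_{k+1}$. The index $M=\max\{k\le m:T_k\le m^\tau\}$ is a stopping time, because $\delta_{k+1}$ is known at time $k$. Therefore
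$$
\tfrac14\ell^2\,\mathbf P(k_i'\le M)\le C\,\mathbf E\big[T_{k_i'\wedge M}-T_{k_i\wedge M}\big].
$$
Summing over $i$ gives $\mathbf E\,\#\{i:k_i\le M\}\le1+Cm^\tau\ell^{-2}$. By Markov's inequality and (2),
$$
\mathbf P\big(\{T_m\le m^\tau\}\setminus F\big)\lesssim\ell^d+m^\tau\ell^{d-2}\to0.\tag{7}
$$

We now show that $\hat\mu_m$ is inaccurate on $F$. Let $\mathcal H$ be generated by $\mathcal R_m$ and all signs except those of the unvisited coarse cells of level $j$. Changing these remaining signs leaves the record unchanged. Given $\mathcal H$, they are thus still independent and uniform. If $f_1$ denotes $f$ without its $j$th coarse layer, then
$$
Z\{\pi(\varphi)-\hat\mu_m\}=A+\sum_{I\text{ unvisited}}\sigma_I'A_I,\qquad A_I=\Gamma\big((\varphi-\hat\mu_m)\,e^{f_1}\sinh(\gamma_j\ell^\beta\chi_I)\big),
$$
where $A$ and the $A_I$ are $\mathcal H$-measurable.

For large $j$, at least half of the coarse cells avoid the slab $\{|x_1-\hat\mu_m|\le1/8\}$. On such a cell $\varphi-\hat\mu_m$ has constant sign and modulus at least $1/16$, so $|A_I|\ge c\gamma_j\ell^{\beta+d}$. On $F$, at least $\ell^{-d}/4$ of these cells are unvisited.

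We apply the inequality of Erdős (1945). If $n$ of the coefficients of a sum with independent uniform signs have modulus at least $A_*$, then the sum lies in a given interval of length $l$ with probability at most $C(1+l/A_*)n^{-1/2}$. On $F$ this gives
$$
\mathbf P\big(|\hat\mu_m-\pi(\varphi)|\le m^{-r}\mid\mathcal H\big)\lesssim\ell^{d/2}+\frac{m^{-r}}{\gamma_j\,\ell^{\beta+d/2}},
$$
which tends to zero by (2). Comparison with (3) shows that $\mathbf P(F)\to0$. Together with (7), this proves (6).

**Monotonicity.** Fix an integer $n$ with $1-\alpha+1/n<\tau$. Put $m_i=2^{ij}$ for $0\le i\le n$, and $m=m_n$. The step-sizes decrease and are at most one. By (4), with probability tending to one as $j\to\infty$, we thus have $\delta_{m_i}\le m_i^{-\alpha}$ for all $i$. On this event, for large $j$,
$$
T_m\le1+\sum_{i=0}^{n-1}m_{i+1}m_i^{-\alpha}\le1+n\,m^{1-\alpha+1/n}<m^\tau .
$$
This contradicts (6). ∎

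**Remark 4.** We have $r<1/2$ as soon as $d>4q(\beta+3)$. No fixed number of derivatives therefore restores the Monte Carlo exponent in all dimensions. The proof also applies if the drift in (1) is replaced by any function of $\mathcal R_{k-1}$ and $b(\theta_{k-1})$ that is uniformly bounded when $\theta_{k-1}$ is within distance one of $D$. This includes the usual tamed and non-reversible variants.

## 5 Non-Monotone Step-Sizes

Monotonicity was used only in the last step of the proof. We now keep the recursion (1) and draw the step-sizes at random, so that many different scales receive about the same share of the integration time.

The weights below are of the type used for unbiased simulation of diffusions on random grids (Bally and Kohatsu-Higa, 2015; Henry-Labordère et al., 2017). The variance of such weights typically grows exponentially with time. Over the time of order $\log m$ needed to approach equilibrium, this would cost a power of $m$. Our choice of step-size distribution makes the exponential growth rate tend to zero.

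Set $\delta_1=\delta_2=1$. For $j\ge1$, *epoch $j$* consists of the indices $2^j<k\le2^{j+1}$. Its parameters are
$$
a=e^{-\sqrt j},\qquad\bar\delta=j^{-3},\qquad n=\big\lceil a^{-1}\sqrt j\,\log(j+1)\big\rceil .
$$
With $\xi_k$ independent and uniform on $(0,1)$, its step-sizes are
$$
\delta_k=\min\big\{\bar\delta,\ a(\xi_k^{-1/2}-1)^2\big\}.\tag{8}
$$
Put $u_k=\sqrt{\delta_k}\,\hat b_k$ and $v_k=(\sqrt{\delta_k}+\sqrt a)\,\hat b_k\mathbf 1_{\{\delta_k<\bar\delta\}}$. Step $k$ receives the signed weight
$$
w_k=e^{-u_k\cdot\eta_k-|u_k|^2/2}\,\big\{1+v_k\cdot(\eta_k+u_k)\big\}\tag{9}
$$
if $|\theta_{k-1}|\le j$, and the weight $w_k=1$ otherwise.

Cut the epoch into $B=\lfloor2^j/n\rfloor$ consecutive blocks of $n$ steps, ignoring any remainder. The *output* of a block is $\varphi$ at its last iterate, multiplied by the product of its $n$ weights. For $2^{j+1}\le m<2^{j+2}$, let $\hat\mu_m$ be the average of the $B$ outputs of epoch $j$. Set $\hat\mu_m=0$ for the finitely many $m$ where this is undefined.

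The construction uses no knowledge of the target and costs $O(d)$ extra operations per step. Almost surely $\delta_m\to0$ and $T_m\to\infty$. Of the conditions in Assumption 1 of TTV, only monotonicity fails.

**Theorem 5 (Non-monotone step-sizes).** *Under Assumption 1, in any dimension, this procedure satisfies*
$$
\mathbf E\,|\hat\mu_m-\pi(\varphi)|^2\le m^{-1}\exp\big(C\sqrt{\log m}\,\log\log m\big)
$$
*for all large $m$.*

**Proof.** We work within one epoch, with $j$ large. For $t<\bar\delta$,
$$\mathbf P(\delta>t)=G(t),\qquad G(t)=(1+\sqrt{t/a})^{-2}.$$
Differentiation gives
$$
-(t+\sqrt{at})\,G'(t)=G(t).\tag{10}
$$
Also $G(t)\le a/t$, with $G(t)\ge a/(4t)$ for $t\ge a$. Writing $s=\mathbf E\delta$ and $\kappa=a/s$, we deduce that
$$
s\asymp a\sqrt j,\qquad\kappa\asymp j^{-1/2},\qquad\mathbf E\delta^2\le2a\bar\delta,\qquad\bar\delta\,\mathbf P(\delta=\bar\delta)\le a.\tag{11}
$$

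**Invariance.** Let $\theta'$ be the result of one step from $x$. Define the signed kernel $K\psi(x)=\mathbf E[w\,\psi(\theta')]$, using formula (9) for every $x$. We have $\theta'=x+\sqrt\delta(\eta+u)$, and the exponential factor in (9) turns $\eta+u$ into a standard Gaussian vector. Hence
$$
\mathbf E[w\,\psi(\theta')\mid\delta,\mathcal U]=\mathbf E\big[(1+v\cdot\eta)\,\psi(x+\sqrt\delta\eta)\mid\delta,\mathcal U\big]=Q_\delta\psi(x)+\sqrt\delta\,v\cdot\nabla Q_\delta\psi(x).\tag{12}
$$
In particular $\mathbf Ew=1$. The right-hand side is affine in $\hat b$, so the gradient noise averages out exactly. By (10),
$$
K\psi=G(\bar\delta)Q_{\bar\delta}\psi+\int_0^{\bar\delta}\big\{-G'(t)\,Q_t\psi+G(t)\,b\cdot\nabla Q_t\psi\big\}\,dt .
$$
For $\psi\in C_c^\infty$, integration by parts gives
$$\pi(b\cdot\nabla Q_t\psi)=-\tfrac12\pi(\Delta Q_t\psi)=-\partial_t\pi(Q_t\psi).$$
The $\pi$-integral of the expression in braces is thus $-\partial_t\{G(t)\pi(Q_t\psi)\}$. Therefore $\pi K=\pi$.

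**Second moment of the weights.** Start a block at $x$, and write $W_k=w_1\cdots w_k$. We claim that there are constants $C_1,C_2\ge1$ such that, for all $\lambda\in[C_1\kappa,\lambda_0]$ and $k\ge0$,
$$
\mathbf E_x\big[(W_k-1)^2\Phi_\lambda(\theta_k)\big]\le C_2\frac\kappa\lambda\,e^{C\lambda ks}\,\Phi_\lambda(x).\tag{13}
$$
Consider one step, and put $y=w-1$ and $R=\Phi_\lambda(\theta')/\Phi_\lambda(x)$.

Suppose first that $|x|\le j$. Then $\bar\delta V\le2/j$, so $|u|\le1$. With $z=u\cdot\eta+|u|^2/2$,
$$
y=\{e^{-z}(1+z)-1\}+e^{-z}\big\{|u|^2/2+(v-u)\cdot(\eta+u)\big\}.
$$
The first term is at most $z^2e^{|z|}$ in modulus. It follows that
$$
|y|\lesssim(|u|^2+|v-u|)\,e^{2|\eta|}.
$$
Expanding $|\theta'|^2$ also gives $|\log R|\le3\lambda\sqrt{\delta V}\,(1+|\eta|)^2$. In particular $e^{|\log R|}\lesssim e^{|\eta|^2/10}$. By (11), $\mathbf E|u|^4+\mathbf E|v-u|^2\lesssim aV$. Since $\eta$ is independent of $(\delta,\mathcal U)$,
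$$
\mathbf E[y^2(1+R)]\lesssim\kappa sV,\qquad\mathbf E(R-1)^2\lesssim\lambda^2sV .
$$
As $\mathbf Ey=0$, the Cauchy–Schwarz inequality gives
$$|\mathbf E[yR]|=|\mathbf E[y(R-1)]|\lesssim\lambda\sqrt\kappa\,sV.$$
Part 1 of Lemma 2 and $\bar\delta V\le 2/j$ give $\mathbf ER\le1+\lambda s(C-cV)$. Hence, if $C_1$ and $j$ are large,
$$
\mathbf E[w^2R]\le1+\lambda s(C-cV),\qquad|\mathbf E[wyR]|\lesssim\sqrt{\lambda\kappa}\,sV .
$$

Put $A=C_2\kappa/\lambda$. For every real $p$, and for $C_2$ large,
$$
\begin{aligned}
\mathbf E\big[\{(pw+y)^2+A\}R\big]&\le(p^2+A)\{1+\lambda s(C-cV)\}+C\big(|p|\sqrt{\lambda\kappa}+\kappa\big)sV\\
&\le(p^2+A)(1+C\lambda s).
\end{aligned}
$$
The last line uses $C|p|\sqrt{\lambda\kappa}\le c\lambda p^2+C^2\kappa/(4c)$. The final bound also holds for $|x|>j$, where $y=0$ and $\mathbf ER\le1$. Since $W_k-1=(W_{k-1}-1)w_k+y_k$ and $W_0=1$, iteration proves (13).

**Bias.** Fix $\lambda_1\le\lambda_0/2$ such that part 3 of Lemma 2 holds at $2\lambda_1$. Abbreviate $\Phi=\Phi_{\lambda_1}$ and $\|\cdot\|=\|\cdot\|_{\lambda_1}$. Let $P=\mathbf EP_\delta$. Let $\widetilde K(x,\cdot)$ equal $K(x,\cdot)$ for $|x|\le j$ and $P(x,\cdot)$ otherwise. Then $\widetilde K1=1$, and $\widetilde K^k\psi(x)=\mathbf E_x[W_k\psi(\theta_k)]$.

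By (13) with $\lambda=2\lambda_1$,
$$
\|\widetilde K^k(x,\cdot)-P^k(x,\cdot)\|\le\mathbf E_x\big[|W_k-1|\Phi(\theta_k)\big]\le C\sqrt\kappa\,e^{Cks}\Phi(x).
$$
Average part 2 of Lemma 2 over the step-sizes, using $\mathbf Ee^{-c\delta}\le e^{-cs/2}$. For $\nu$ of mass zero we obtain
$$
\|\nu\widetilde K^k\|\le C\big(e^{-cks}+\sqrt\kappa\,e^{Cks}\big)\|\nu\| .
$$
Choose a constant $t_0$ with $Ce^{-ct_0}\le1/4$, and let $k_0=\lceil t_0/s\rceil$. Since $\kappa\to0$, the factor on the right is at most $1/2$ for $k=k_0$ and large $j$. It is bounded for $k\le k_0$. As $\widetilde K$ preserves mass, iteration gives
$$\|\nu\widetilde K^k\|\lesssim e^{-cks}\|\nu\|\qquad\text{for all }k.$$

By (12), $\|K(x,\cdot)\|\lesssim\Phi^{3/2}(x)$, and the same bound holds for $P$. Invariance under $K$ then yields
$$
\|\pi\widetilde K-\pi\|\lesssim\int_{|x|>j}\Phi^{3/2}\,d\pi\le e^{-\lambda_1j^2/2}\,\pi(\Phi^2).
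$$
With $\mathsf e_x$ the point mass at $x$, write
$$\mathsf e_x\widetilde K^n-\pi=(\mathsf e_x-\pi)\widetilde K^n+\sum_{k<n}(\pi\widetilde K-\pi)\widetilde K^k .$$
Since $ns\asymp j\log j$, we conclude that
$$
|\widetilde K^n\varphi(x)-\pi(\varphi)|\lesssim e^{-cns}\Phi(x)+ne^{-\lambda_1j^2/2}\lesssim2^{-j}\Phi(x).\tag{14}
$$

**Variance.** Now take $\lambda=C_1\kappa$ in (13). Polynomial growth gives $\varphi^2\lesssim\lambda^{-C}\Phi_\lambda$, and $\lambda ns=C_1na\asymp\sqrt j\log j$. With part 3 of Lemma 2, every block output therefore has second moment at most $\exp(C\sqrt j\log j)$.

The outputs minus their conditional means at the start of each block are martingale differences. The conditional means are controlled by (14). Thus
$$
\mathbf E\,|\hat\mu_m-\pi(\varphi)|^2\lesssim B^{-1}\exp(C\sqrt j\log j)+4^{-j}.
$$
Finally, $B\ge2^je^{-2\sqrt j}$ for large $j$, and $m\asymp2^j$. ∎

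## 6 Optimal Exponents

To see that the constant $1/3$ in Theorem 3 is sharp, we must check that the usual estimator achieves it on the classes used there. First-order bias bounds of this type are known when the drift has some differentiability (Bencheikh and Jourdain, 2020), and for smooth strongly log-concave targets (Pedrotti and Whalley, 2026; Paulin and Whalley, 2026). Appendix B proves the auxiliary version that we need.

Let $\mathcal P_d$ be the class of problems satisfying Assumption 1 in which at least one of $\varphi$ and $b$ is Lipschitz. It contains $\mathcal M_\beta$ and $\mathcal L$.

**Proposition 6.** *Consider a problem in $\mathcal P_d$ and deterministic decreasing step-sizes with $\delta_m\to0$ and $T_m\to\infty$. Then*
$$
\big(\mathbf E|\pi_m(\varphi)-\pi(\varphi)|^2\big)^{1/2}\lesssim T_m^{-1/2}+T_m^{-1}\sum_{k\le m}\delta_k^2\log^2(e/\delta_k).
$$

**Corollary 7 (Optimal exponents).** *Let $r_d$ be the supremum of the exponents attainable on $\mathcal P_d$. Let $r_d^\downarrow$ be the same supremum over decreasing procedures. Then, for every $d$,*
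$$
\frac13\le r_d^\downarrow\le\frac13+\frac8{3d},\qquad r_d=\frac12 .
$$

**Proof.** Proposition 6 with $\delta_m=m^{-1/3}$ gives $r_d^\downarrow\ge1/3$, and Theorem 5 gives $r_d\ge1/2$.

For $r_d\le 1/2$, take $\pi=\mathrm N(pe_1,I_d)$, $\varphi(x)=x_1$ and $\hat b=(\mathcal Ue_1-x)/2$, with $\mathcal U$ Bernoulli of mean $p$. If $p$ is uniform on $(0,1)$, its law given $\mathcal R_m$ is the Beta posterior from $m$ trials. The maximum of this density is $O(\sqrt m)$ in probability, so no procedure attains the exponent $1/2$.

The upper bound on $r_d^\downarrow$ follows from Theorem 3 for $\mathcal M_1$ when $d\ge16$, and from $r_d^\downarrow\le r_d$ otherwise. ∎

## 7 Conclusion

At the regularity needed for consistency, the exponent $1/3$ found by TTV is a limit on the information in the run. No post-processing and no adaptive decreasing schedule improves it by more than $O(1/d)$, even with exact gradients. The step-sizes may still vanish without any loss in the exponent, provided that short and long steps continue to alternate.

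Three questions remain open: the exact value of $r_d^\downarrow$ in a given dimension, the attainability of $\beta/(2\beta+1)$ for $\beta\ge2$, and whether the subpolynomial factor in Theorem 5 can be removed.

## Appendix A. Proof of Lemma 2

**Part 1.** Let $y=x+\delta\hat b$. For $\delta_*$ small, Assumption 1 gives $|y|^2\le|x|^2+\delta(C-V/L)$. Since $\lambda\delta\le1/4$,
$$
Q_\delta\Phi_\lambda(y)=(1-2\lambda\delta)^{-d/2}\exp\Big(\frac{\lambda|y|^2}{1-2\lambda\delta}\Big)\le\exp\big\{\lambda(1+4\lambda\delta)|y|^2+2d\lambda\delta\big\}.
$$
The claim follows for $\lambda_0$ small. Considering large and bounded $V$ separately, we also get $P_\delta\Phi_\lambda\le e^{-\delta}\Phi_\lambda+C_\lambda\delta$. Consequently,
$$
P_{\delta_1}\cdots P_{\delta_n}\Phi_\lambda\le e^{-T_n}\Phi_\lambda+C_\lambda.\tag{15}
$$

**Part 2.** Let $S$ be a product of kernels with total time $t\in[1,2]$. Given $(\mathcal U_k)$, the relative entropy of the driftless walk from $x$ with respect to the chain from $x$ is $\frac12\sum_k\delta_k\mathbf E|\hat b_k|^2$, evaluated along the walk. This is at most $CV(x)$. The data processing inequality therefore gives, for every Borel set $A$,
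$$
\mathrm N(x,tI_d)(A)\,\log\{1/S(x,A)\}\le CV(x)+\log2 .
$$
One of $A$ and $A^c$ has standard Gaussian measure at least $1/2$. That set has $S(x,\cdot)$-measure bounded below, uniformly over $x$ in a fixed ball. Hence there is $c_0>0$ such that $S(x,A)-S(y,A)\le1-c_0$ whenever $\Phi_\lambda(x)+\Phi_\lambda(y)\le8C_\lambda$.

We conclude as in Hairer and Mattingly (2011). Use the norm $\|\nu\|'=|\nu|(1+\varrho\Phi_\lambda)$ with $\varrho=c_0/(2C_\lambda)$. Writing $\Sigma=\Phi_\lambda(x)+\Phi_\lambda(y)$, we have
$$
\|S(x,\cdot)-S(y,\cdot)\|'\le2-2c_0\mathbf 1_{\{\Sigma\le8C_\lambda\}}+\varrho(e^{-1}\Sigma+2C_\lambda)\le(1-c)(2+\varrho\Sigma).
$$
Integrating $x$ and $y$ against the positive and negative parts of $\nu$ gives $\|\nu S\|'\le(1-c)\|\nu\|'$. Now group the steps into blocks of total time in $[1,2]$, and use (15) for the remainder.

**Part 3.** Only finitely many steps can exceed $\delta_*$. During those steps $|\theta_k|\lesssim1+\sum_{i\le k}|\eta_i|$, and afterwards (15) applies. Integrating $x\cdot b\le L-|x|^2/L$ along rays gives $\pi(x)\lesssim e^{-c|x|^2}$. ∎

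## Appendix B. Proof of Proposition 6

By Lemma 2, $|\mathrm{Cov}(\varphi(\theta_i),\varphi(\theta_k))|\lesssim e^{-c|T_k-T_i|}$. The variance of $\pi_m(\varphi)$ is therefore $O(1/T_m)$, and it remains to bound the bias.

Let $\rho_k$ denote both the law of $\theta_k$ and its smooth density. Put $\Lambda(t)=1+|\log t|$ and $\Lambda_k=\Lambda(\delta_k)$. The symbol $\mathsf p$ denotes a generic function $C(1+|x|)^C$, so that $\sup_k\rho_k(\mathsf p)<\infty$. We repeatedly use the heat kernel estimate: if $|g|\le\mathsf p$, then $|\nabla^nQ_tg|\le t^{-n/2}\mathsf p$ for $t\le3$.

**Poisson equation.** For a locally bounded dissipative drift and a right-hand side of polynomial growth, Theorem 1 of Pardoux and Veretennikov (2001) provides a solution of
$$\tfrac12\Delta h+b\cdot\nabla h=\varphi-\pi(\varphi)$$
with $|h|\le\mathsf p$ and $h\in W^{2,p}_{\rm loc}$ for all finite $p$.

On the ball of radius $\varrho=1/(1+|x|)$ around $x$, the quantity $\varrho|b|$ is bounded. The interior $W^{2,p}$ estimate (Gilbarg and Trudinger, 2001, Theorem 9.11) and Sobolev embedding give $|\nabla h(x)|\lesssim\varrho^{-1}\sup|h|+\varrho\sup|\varphi-\pi(\varphi)|$, with suprema over that ball. Thus $|\nabla h|\le\mathsf p$.

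Put $\psi=\varphi-\pi(\varphi)-b\cdot\nabla h$. Then $Q_th=h+\int_0^tQ_u\psi\,du$, which gives
$$
|\nabla Q_th-\nabla h|\le\sqrt t\,\mathsf p,\qquad|\nabla^2Q_th|\le\Lambda(t)\,\mathsf p\qquad(t\le3).\tag{16}
$$
A Taylor expansion of $P_\delta h(x)=\mathbf E\,Q_\delta h(x+\delta\hat b)$ now yields
$$
P_\delta h-h-\delta\{\varphi-\pi(\varphi)\}=\int_0^\delta\big(Q_u\psi-\psi+\delta\,b\cdot\nabla Q_u\psi\big)\,du+O\big(\delta^2\Lambda(\delta)\,\mathsf p\big).\tag{17}
$$

**Regularity of the marginals.** If $T_k\ge1$, put $t_l=T_k-T_l$ and choose $i$ with $t_i\in[1,2]$. Telescoping gives a discrete version of the mild equation used by Bencheikh and Jourdain (2020):
$$
\rho_k(g)=\rho_i(Q_{t_i}g)+\sum_{l=i}^{k-1}\mathbf E\big[Q_{t_l}g(\theta_l+\delta_{l+1}\hat b_{l+1})-Q_{t_l}g(\theta_l)\big].\tag{18}
$$
We have $\delta_{l+1}/t_l\le1$ and $\sum_l\delta_{l+1}/t_l\le1+\log(2/\delta_k)$. Take $g$ to be the divergence of a smooth, compactly supported vector field bounded by $\mathsf p$. Then $|\nabla Q_tg|\le t^{-1}\mathsf p$, and duality gives
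$$
\int\mathsf p\,|\nabla\rho_k|\lesssim\Lambda_k.\tag{19}
$$

**A cancellation.** Let $M_t$ be $Q_t$ or $t\Delta Q_t$. Its convolution kernel $\mathsf m_t$ is even, and $\int(\sqrt t+|z|)\,|\nabla \mathsf m_t(z)|\,\mathsf p(z)\,dz\lesssim1$. We claim that
$$
|\rho_l(b\cdot\nabla M_t\psi)|\lesssim\Lambda_l+\Lambda(t)\qquad(T_l\ge1,\ t\le3).\tag{20}
$$
Consider first the contribution of $\varphi$. It is bounded if $\varphi$ is Lipschitz. If $b$ is Lipschitz, it equals $-\int\operatorname{div}(\rho_lb)\,M_t\varphi$, which is $O(\Lambda_l)$ by (19).

The contribution of $b\cdot\nabla h$ is, up to sign,
$$
\iint\rho_l(x)\,\{b(x)\cdot\nabla \mathsf m_t(x-y)\}\,\{b(y)\cdot\nabla h(y)\}\,dy\,dx .
$$
By (16), replacing $\nabla h(y)$ by $F(x)=\nabla Q_th(x)$ changes it by $O(\Lambda(t))$. The Jacobian matrix of $M_tb$ is symmetric, because $b$ is a gradient. The resulting integral therefore equals
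$$
\iint(\rho_lF)(x)\cdot\nabla \mathsf m_t(x-y)\;\,b(x)\cdot b(y)\,dy\,dx .
$$
Since $\nabla \mathsf m_t$ is odd, we may replace $(\rho_lF)(x)$ by $\frac12\{(\rho_lF)(x)-(\rho_lF)(y)\}$. The integral is then bounded by $\int\mathsf p\,|\nabla(\rho_lF)|$. By (16) and (19), this proves (20).

**Summation.** Let $T_k\ge3$ and $u\le\delta_{k+1}$. For $g=Q_u\psi-\psi$ we have $Q_tg=\frac12\int_t^{t+u}\Delta Q_v\psi\,dv$. By (20) and monotonicity of the step-sizes,
$$
|Q_{t_i}g|\le u\,\mathsf p,\qquad|\rho_l(b\cdot\nabla Q_{t_l}g)|\lesssim u\Lambda_k/t_l,\qquad|\nabla^2Q_{t_l}g|\le u\,t_l^{-2}\,\mathsf p .
$$
A second-order Taylor expansion in (18) gives $|\rho_k(Q_u\psi-\psi)|\lesssim u\Lambda_k^2$. Inserting this and (20) into (17), we obtain
$$
\big|\rho_{k+1}(h)-\rho_k(h)-\delta_{k+1}\{\rho_k(\varphi)-\pi(\varphi)\}\big|\lesssim\delta_{k+1}^2\Lambda_{k+1}^2 .
$$
The finitely many indices with $T_k<3$ contribute $O(1)$, and $\rho_k(h)$ is bounded. Summing over $k<m$ bounds the bias by $CT_m^{-1}\big(1+\sum_{k\le m}\delta_k^2\Lambda_k^2\big)$. ∎

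## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- J. Baker, P. Fearnhead, E. Fox and C. Nemeth. Control variates for stochastic gradient MCMC. *Stat. Comput.*, 2019.
- N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
- V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*, 2015.
- O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354, 2020.
- J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
- L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
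- N. Chada, B. Leimkuhler, D. Paulin and P. Whalley. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025, 2023.
- N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
- C. Chen, N. Ding and L. Carin. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. *NeurIPS*, 2015.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- A. Durmus, U. Şimşekli, É. Moulines, R. Badeau and G. Richard. Stochastic gradient Richardson–Romberg Markov chain Monte Carlo. *NeurIPS*, 2016.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- M. Giles, M. Majka, L. Szpruch, S. Vollmer and K. Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.*, 2020.
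- M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- P. Henry-Labordère, X. Tan and N. Touzi. Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.*, 2017.
- D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 2002.
- Q. Liu and J. Lee. Black-box importance sampling. *AISTATS*, 2017.
- T. Nagapetyan, A. Duncan, L. Hasenclever, S. Vollmer, L. Szpruch and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.
- C. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B*, 2017.
- W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
- G. Pagès and F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.*, 2018.
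- É. Pardoux and A. Veretennikov. On the Poisson equation and diffusion approximation I. *Ann. Probab.*, 2001.
- D. Paulin and P. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.
- F. Pedrotti and P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- Y. W. Teh, A. Thiery and S. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 2016. arXiv:1409.0578.
- S. Vollmer, K. Zygalakis and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 2016.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- X. Ye, Y. Wang, G. Lin and C. X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923, 2026.
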